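# The Value of a Small Slack under a Smooth Stochastic Target Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control problem under an almost sure target constraint of Bouchard, Elie and Imbert, and ask how much is gained by starting at height $\varepsilon$ above the boundary of the viability domain. We assume smooth bounded data near the boundary, uniform ellipticity along it, a Lipschitz reward bounded from above, and a unique non-degenerate hedging control lying inside the control set. We first bound the gain in terms of a deterministic problem of Dido type. For periodic data, we then show that there is a critical time. After it, the value function is Lipschitz in space. Before it, the slope is infinite at every boundary point and the gain is $\varepsilon\exp\big((\Lambda+o(1))\sqrt{2\log(1/\varepsilon)}\big)$, where $\Lambda^2$ is a time integral of Mañé critical values. When these critical values vanish up to maturity, either the value function is Lipschitz or the gain is equivalent to a positive multiple of $\varepsilon\sqrt{\log(1/\varepsilon)}$, which we compute.

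**Key words:** Stochastic target problem, state constraint, boundary regularity, Lagrange multiplier, Mañé critical value.

**Mathematical subject classifications:** Primary 93E20, 49N60; secondary 49L25, 37J51.

## 1 Introduction

This paper concerns the behaviour, near the boundary of its domain, of the value function

$$V(t,x,y):=\sup\big\{\mathbb E[f(X_T,Y_T)]\ :\ \nu \text{ such that } g(X_T,Y_T)\ge0\ \ \mathbb P\text{-a.s.}\big\}.\tag{1.1}$$

Here $g$ is non-decreasing in $y$, and $(X,Y)$ starts from $(x,y)\in\mathbb R^d\times\mathbb R$ at time $t$ and follows

$$dX=\mu_X(X,\nu)ds+\sigma_X(X,\nu)dW,\qquad dY=\mu_Y(X,Y,\nu)ds+\sigma_Y(X,Y,\nu)\cdot dW.\tag{1.2}$$

Bouchard, Elie and Imbert [4] used the geometric dynamic programming principle of Soner and Touzi [13] to turn (1.1) into a state constraint problem on the epigraph of an auxiliary function $w$. When $w$ is smooth and a single control $\hat u$ keeps the state on its graph, they obtained a Dirichlet condition $V(t,x,w(t,x))=\mathcal V(t,x)$. We ask for the size of

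$$\Delta(t,x,\varepsilon):=V(t,x,w(t,x)+\varepsilon)-\mathcal V(t,x)\qquad\text{as }\varepsilon\downarrow0.\tag{1.3}$$

In finance, $\Delta$ is the worth of a little capital above the super-hedging price. The limit of $\Delta/\varepsilon$, when finite, is the shadow price of the constraint. We shall also see that $\Delta$ governs the modulus of continuity of $V$ on its whole domain.

We work with smooth, bounded and non-degenerate boundary data (Assumption 2.1), and set $L:=\sqrt{2\log(1/\varepsilon)}$. The answer involves a vector field $\lambda$ which extends the market price of risk to the system (1.2).

- We have $\log\Delta\le\log\varepsilon+S+O(\sqrt L)$ whenever $\Delta>0$, where $S$ is the largest circulation of $\lambda$ along a path of energy at most $L^2$. If $X$ is uncontrolled and $\partial_yf$ is uniformly positive on the terminal boundary, this is an equality up to $O(\sqrt L\log L)$ (Theorem 3.1).
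- For periodic data, neither restriction is needed to find the leading order. There is a time $\theta$ after which $V$ is Lipschitz in space. Before $\theta$, $\Delta/\varepsilon\to\infty$ everywhere and $\Delta=\varepsilon e^{(\Lambda+o(1))L}$. The constant $\Lambda$ measures the distance from $\lambda$ to gradient fields over $[t,\theta]$. It depends on the reward only through $\theta$, and does not depend on $x$ (Theorem 3.2).
- If the data are periodic and $\lambda$ is a gradient on $[t,T]$, then $\Delta/(\varepsilon L)$ has a limit, given by a scalar ordinary differential equation. This limit vanishes exactly when $V(t,\cdot)$ is Lipschitz (Theorem 3.3).

The Dirichlet condition of [4] was recently extended to expectation constraints by Bouchard, Gnecco Heredia, Moreau and Pham [5], and to general sets of boundary controls by Bayraktar, Ding and Ekren [3]. Their boundary theorems cover situations that we exclude. They identify the limit of $V$ at the boundary, but give no rate. Boundary asymptotics for state constraints go back to Lasry and Lions [12], where the noise cannot be switched off and the solution may blow up. Here the boundary is absorbing.

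Both of our scales are known in Gaussian models. With a constant market price of risk, $\varepsilon e^{\Lambda L}$ can be read off the explicit success probabilities of Kulldorff [11] and Föllmer and Leukert [9]; see [8] for utility maximization with a guarantee. The scale $\varepsilon L$ is that of the Gaussian isoperimetric profile, which Barthe and Maurey [2] used along Brownian martingales. Critical values are known to govern small noise limits of tilted diffusions, see [1], and we rely on their min-max formula from [7]. To our knowledge, the rate in (1.3) has not been determined for a general system (1.2), nor related to these quantities.

Three obstacles have to be overcome.

1. The problem is not convex, so duality is unavailable. We build a supersolution from the deterministic problem, using Krylov's method [10] of shaking and mollifying.
2. The gain comes from events of probability close to $\varepsilon$ on a logarithmic scale. We use the martingale factor of the slack as a density, and make $X$ track a fast path under the new measure.
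3. When $X$ is controlled, steering has a cost which may cancel the gain. We prove a Harnack-type property: a large slope at a single point and a single scale forces a large slope everywhere slightly earlier.

Section 2 sets up the problem and Section 3 states the results. Examples and limitations are discussed in Sections 4 and 5. Section 6 contains the proofs, except for the deterministic lemmas, which are in the Appendix.

**Notations:** $C_b^\infty$ is the class of smooth maps which are bounded together with all their derivatives. $D$ is the gradient in $x$, and $\mathcal L^u_X:=\partial_t+\mu_X(\cdot,u)\cdot D+\frac12\mathrm{Tr}[\sigma_X\sigma_X^\top(\cdot,u)D^2]$. Periodic means $\mathbb Z^d$-periodic in $x$. The $L^p$ norm in time is $\|\cdot\|_p$. Constants $C$ may change from line to line and, unless otherwise stated, depend only on the data.

## 2 The control problem near the boundary

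### 2.1 Problem formulation

Let $W$ be the canonical $d$-dimensional Brownian motion and let $U\subset\mathbb R^d$ be closed. A control at time $t$ is a $U$-valued square integrable process, progressively measurable for the augmented filtration of the increments of $W$ after $t$. It is *admissible* if the constraint in (1.1) holds.

The coefficients of (1.2) are Lipschitz continuous. The map $g$ is Borel, and non-decreasing and right-continuous in $y$. The reward $f$ is Lipschitz continuous and bounded from above.

Let $w(t,x)$ be the infimum of those $y$ for which an admissible control exists. When $w$ is smooth, the *slack* $R:=Y-w(\cdot,X)$ satisfies $dR=b\,ds+N\cdot dW$, where

$$b(t,x,r,u):=\mu_Y(x,w+r,u)-\mathcal L_X^uw,\qquad N(t,x,r,u):=\sigma_Y(x,w+r,u)-\sigma_X(x,u)^\top Dw.$$

The following quantitative version of the setting of [4, Section 3.3] is in force throughout.

**Assumption 2.1.** *The function $w$ belongs to $C^\infty_b([0,T]\times\mathbb R^d)$. There are $r_0>0$ and $\hat u\in C_b^\infty([0,T]\times\mathbb R^d;\mathbb R^d)$ such that:*

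*(i) $U$ contains the ball of radius $r_0$ around each $\hat u(t,x)$. Moreover $b(t,x,0,\hat u)=0$, $N(t,x,0,\hat u)=0$, and $|N(t,x,0,u)|\ge r_0|u-\hat u(t,x)|$ for all $u\in U$.*

*(ii) The coefficients of (1.2) are $C_b^\infty$ on the set of points $(x,w(t,x)+r,u)$ with $|r|<r_0$ and $|u-\hat u(t,x)|<r_0$. The map $f$ is $C_b^\infty$ on $\{|y-w(T,x)|<r_0\}$.*

*(iii) The matrix $\hat\sigma(t,x):=\sigma_X(x,\hat u(t,x))$ has a bounded inverse.*

Set $\hat\mu:=\mu_X(\cdot,\hat u)$, and let $\mathcal V\in C_b^\infty$ solve $\mathcal L_X^{\hat u}\mathcal V=0$ with $\mathcal V(T,x)=f(x,w(T,x))$.

We use two known facts. First, a control is admissible if and only if $R\ge0$ on $[t,T]$, see [4, Corollary 2.1]. Second, for an admissible control and a $[t,T]$-valued stopping time $\tau$,

$$\mathbb E[f(X_T,Y_T)\,|\,\mathcal F_\tau]\le V(\tau,X_\tau,Y_\tau)=\mathcal V(\tau,X_\tau)+\Delta(\tau,X_\tau,R_\tau)\quad\text{a.s.}\tag{2.1}$$

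This is the conditioning step in the proof of [4, Theorem 6.1], see also [6].

### 2.2 Linearization in the slack

Set $G(t,x,u):=\mathcal L_X^u\mathcal V(t,x)$ and $h(x,r):=f(x,w(T,x)+r)-\mathcal V(T,x)$. By Itô's formula, $\Delta(t,x,r)$ is the supremum over admissible controls of the *gain*

$$\mathbb E[f(X_T,Y_T)]-\mathcal V(t,x)=\mathbb E\Big[\int_t^TG(s,X_s,\nu_s)\,ds+h(X_T,R_T)\Big].$$

In particular $\Delta\le C$.

By (i), the Jacobian $J:=\partial_uN$ at $(t,x,0,\hat u)$ has a bounded inverse. Taking all derivatives at this point, we define the $C_b^\infty$ maps

$$\lambda:=J^{-\top}\partial_ub,\qquad c:=J^{-\top}\partial_uG,\qquad\rho:=\partial_rb-\lambda\cdot\partial_rN,\qquad p:=\partial_rh(\cdot,0).$$

Thus $\lambda$ is the drift of the slack per unit of its volatility, and $c$ is the running gain per unit of this volatility.

**Lemma 2.1.** *There is $r_*>0$ such that, for $r\in[0,r_*]$, $u\in U$ and $n:=N(t,x,r,u)$,*

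$$\begin{aligned}|\mu_X-\hat\mu|+|\sigma_X-\hat\sigma|&\le C(|n|+r),&\quad|b-\lambda\cdot n-\rho r|&\le C(|n|^2+r^2),\\ |G-c\cdot n|&\le C(|n|^2+r),&|h-pr|&\le Cr^2.\end{aligned}\tag{2.2}$$

*There is also a bounded Lipschitz $U$-valued map $\upsilon$ with $N(t,x,r,\upsilon(t,x,r,n))=n$ for $r,|n|\le r_*$.*

**Proof.** Since $N$ is Lipschitz in $r$, (i) gives $|u-\hat u|\le C(|n|+r)$, hence the first estimate. The others follow from Taylor's formula when $|u-\hat u|<r_0$. When $|u-\hat u|\ge r_0$, they follow from $|b|+|G|+|n|\le C|u-\hat u|^2$. The map $\upsilon$ comes from the inverse function theorem, which applies uniformly in $(t,x)$. $\square$

We call $\nu_s=\upsilon(s,X_s,R_s,0)$ the *passive control*. Under it, $|\dot R|+|G|\le CR$. For a small initial slack $r$ it is therefore defined up to $T$ and admissible, and its gain is at least $-Cr$.

## 3 Boundary behaviour of the value function

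### 3.1 Formal discussion

Write the volatility of the slack as $N=R\beta$. Then $R=\varepsilon A\mathcal E$, where $\mathcal E$ is the stochastic exponential of $\int\beta\cdot dW$ and $A\approx\exp\int(\lambda\cdot\beta+\rho)ds$. While $R$ is small, the gain is close to

$$\varepsilon\,\tilde{\mathbb E}\Big[\int_t^TA_s\,c\cdot\beta_s\,ds+A_T\,p(X_T)\Big],$$

where $\tilde{\mathbb P}$ has density $\mathcal E_T$. Under $\tilde{\mathbb P}$, the process $X$ has the additional drift $\hat\sigma\beta$, and $\log R$ grows at rate $|\beta|^2/2$. The slack therefore stays small as long as $\|\beta\|_2$ is below

$$L_\varepsilon:=\sqrt{2\log(1/\varepsilon)}.$$

In effect, a slack $\varepsilon$ allows the controller to steer $X$ with the energy budget $L_\varepsilon^2$.

A *path* is a pair $(\xi,\beta)$ with $\beta\in L^2$ and $\dot\xi_s=\hat\sigma(s,\xi_s)\beta_s$. We are led to the deterministic problem

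$$S(t,x,L):=\sup\Big\{\int_t^T\lambda(s,\xi_s)\cdot\beta_s\,ds\ :\ (\xi,\beta)\text{ a path},\ \xi_t=x,\ \|\beta\|_2\le L\Big\}.\tag{3.1}$$

Clearly $0\le S\le CL$. For time-independent coefficients this is a Dido problem: maximize the integral of a one-form over curves of given length.

For periodic data, a long path is best spent running along loops. The relevant quantity is then Mañé's critical value. For a periodic vector field $\mathsf a$ and a periodic function $\mathsf v$, we normalize it as

$$\mathcal H_s[\mathsf a,\mathsf v]:=\inf_{\chi}\max_x\Big(|\mathsf a(s,x)+\hat\sigma(s,x)^\top D\chi(x)|^2+\mathsf v(s,x)\Big),\tag{3.2}$$

where $\chi$ ranges over smooth periodic functions. We set

$$m(s):=\mathcal H_s[\lambda,0]^{1/2},\qquad\Lambda(t,t'):=\Big(\int_t^{t'}m(s)^2ds\Big)^{1/2}.$$

Finally, suppose that $\Delta\approx P(s,x)r$. The term of order one in $n$ must then vanish in the Bellman equation, which gives

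$$\hat\sigma(s,\cdot)^\top DP+\lambda(s,\cdot)P+c(s,\cdot)=0.\tag{3.3}$$

A periodic $C^1$ solution of (3.3) is called a *multiplier at time $s$*. The system is overdetermined when $d\ge2$.

### 3.2 Main results

Our first result does not require periodicity.

**Theorem 3.1 (Reduction to a deterministic problem).** *There are $C,\varepsilon_0>0$ such that, for all $(t,x)$ and $0<\varepsilon\le\varepsilon_0$, with $L=L_\varepsilon$,*

$$-C\varepsilon\le\Delta(t,x,\varepsilon)\le\varepsilon\exp\big(S(t,x,L)+C\sqrt L\big).$$

*If $\mu_X,\sigma_X$ do not depend on $u$ and $\inf p>0$, then also*

$$\Delta(t,x,\varepsilon)\ge\varepsilon\exp\big(S(t,x,L)-C\sqrt L\log L\big).$$

Together with Lemma 6.2 below, this shows that $V(t,\cdot)$ is locally Hölder continuous of every order less than one, up to the boundary.

We say that the data are periodic if $f$, $g$ and the coefficients of (1.2) are. Define the *critical time*

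$$\theta:=\inf\Big\{s\in[0,T]\ :\ \sup_{s'\in[s,T],\ x\in\mathbb R^d,\ r>0}\frac{\Delta(s',x,r)}r<\infty\Big\}.\tag{3.4}$$

The set contains $T$ because $f$ is Lipschitz.

**Theorem 3.2 (Dichotomy and exact rate).** *Assume that the data are periodic.*

1. *If $t>\theta$, then $V(t,\cdot)$ is Lipschitz continuous on $\{y\ge w(t,x)\}$.*
2. *If $t<\theta$, then for every $x$ we have $\Delta(t,x,\varepsilon)/\varepsilon\to+\infty$ and*
$$\Delta(t,x,\varepsilon)=\varepsilon\exp\Big(\big(\Lambda(t,\theta)+o(1)\big)\sqrt{2\log(1/\varepsilon)}\Big).\tag{3.5}$$
*The modulus of continuity of $V(t,\cdot)$ on $\{y\ge w(t,x)\}$, evaluated at $\varepsilon$, has the same form.*
3. *If there is no multiplier at time $s$, then $\theta\ge s$. If there is no multiplier $P\ge p$ at time $T$, then $\theta=T$.*

**Remark 3.1.** The last condition can be checked without computing $w$ or $\mathcal V$ before maturity. Indeed, $\hat\sigma,\lambda,c$ at time $T$, and $p$, are determined by the coefficients, $f$ and $g$.

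If $m=0$ on $[t,T]$, then $\lambda=\hat\sigma^\top D\phi$ there for a smooth periodic $\phi$, see Lemma A.2. A second critical value then takes over.

**Theorem 3.3 (The gradient case).** *Assume that the data are periodic, that $t<T$, and that $\lambda=\hat\sigma^\top D\phi$ on $[t,T]$ with $\phi$ smooth and periodic. Set $\bar c:=e^\phi c$ and $\bar\rho:=\rho+e^\phi\mathcal L_X^{\hat u}e^{-\phi}$. Let $Q$ solve*

$$Q'(s)+\mathcal H_s\big[\bar c,\,2Q(s)\bar\rho\big]=0\ \text{ on }[t,T],\qquad Q(T)=0.\tag{3.6}$$

*Then $Q\ge0$ and, for every $x$,*

$$\lim_{\varepsilon\downarrow0}\frac{\Delta(t,x,\varepsilon)}{\varepsilon\sqrt{2\log(1/\varepsilon)}}=e^{-\phi(t,x)}\sqrt{Q(t)}.\tag{3.7}$$

*Moreover, the following are equivalent: (a) $Q(t)=0$; (b) there is a multiplier at every $s\in[t,T]$; (c) $V(t,\cdot)$ is Lipschitz continuous on $\{y\ge w(t,x)\}$.*

Equation (3.6) is well posed. Its right-hand side is Lipschitz in $Q$ by (3.2), and continuous in $s$ by Lemma A.2.

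## 4 Examples of application

### 4.1 Investment under a super-replication constraint

We take the model of [4, Section 4] in logarithmic coordinates and add position limits:

$$dX=\big(\mu-\tfrac12\sigma^2\big)(X)ds+\sigma(X)dW,\qquad dY=\nu\big(\mu(X)ds+\sigma(X)dW\big).$$

Let $g=y-\psi(x)$ and $f=F(y)$, with $\mu,\sigma,\psi,F\in C_b^\infty$, $\inf\sigma>0$ and $F'>0$. No concavity is required. Let $U$ be a compact interval containing a uniform neighbourhood of the range of the delta hedge of $\psi$.

Then $w$ is the risk-neutral price of $\psi$, $\hat u=Dw$, $\lambda=\mu/\sigma$ and $c=0$. Theorem 3.1 gives

$$\log\frac{\Delta(t,x,\varepsilon)}\varepsilon=\max\Big\{\int_x^{x'}\frac\mu{\sigma^2}\ :\ \Big|\int_x^{x'}\frac1\sigma\Big|\le L_\varepsilon\sqrt{T-t}\Big\}+O\big(\sqrt{L_\varepsilon}\log L_\varepsilon\big).$$

For constant coefficients, the main term is $|\mu/\sigma|\sqrt{T-t}\,L_\varepsilon$, in agreement with [9, 11]. For periodic data,

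$$m=\Big|\int_0^1\frac\mu{\sigma^2}\Big|\Big/\int_0^1\frac1\sigma.$$

If $m=0$, Theorem 3.3 shows that $V(t,\cdot)$ is Lipschitz, however large the Sharpe ratio may be locally.

### 4.2 A controlled drift

Let $U=[-1,1]$, $g=y$, $f=\cos2\pi x$, and

$$dX=\nu\sin(2\pi X)ds+dW,\qquad dY=\nu\,dW.$$

Then $w=\lambda=\rho=0$, $\mathcal V=e^{-2\pi^2(T-t)}\cos2\pi x$ and $c=\sin(2\pi x)D\mathcal V$. Since $\mathcal H_s[c,0]=(\int_0^1c\,dx)^2$, Theorem 3.3 gives, for $t<T$,

$$\Delta(t,x,\varepsilon)\sim\varepsilon\sqrt{\tfrac12\big(1-e^{-4\pi^2(T-t)}\big)\log(1/\varepsilon)}.$$

If the drift $\nu\sin(2\pi X)$ is replaced by $\nu$, then $c=D\mathcal V$ has mean zero and $V(t,\cdot)$ is Lipschitz.

### 4.3 The critical time is not a local quantity

Let $U=\mathbb R$, $dX=dW$, $dY=\nu(ds+dW)$, $g=y$ and $f=F(y)$, with $F\in C_b^\infty$ and $F'(0)<0$. If $F\le F(0)$ on $\mathbb R_+$, then $\Delta\le0$ and $\theta=0$.

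Suppose instead that $F(y_1)>F(0)$ for some $y_1>0$. The capital $\varepsilon$ replicates a digital claim $y_1\mathbf 1_{\{W_T-W_t>a\}}$, with $a\to\infty$ as $\varepsilon\to0$. The probability that it pays, divided by $\varepsilon$, tends to infinity. Hence $\theta=T$.

So no condition on the data near the boundary can characterize $\theta$ in general.

## 5 Possible extensions

Assumption 2.1 excludes the case of several boundary controls, as in [3, 5], and the case $\hat u\in\partial U$. We make no claim about either. Ellipticity is used to steer $X$ in every direction, and a degenerate $\hat\sigma$ would require a different deterministic problem.

Within the periodic setting, one refinement is left open. If $m$ vanishes on $[t,\theta]$ but not on $[t,T]$, with $t<\theta$, we only prove that $\Delta/\varepsilon$ tends to infinity and is $e^{o(L_\varepsilon)}$.

## 6 Proof of the main results

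The generator of $(X,R)$ is

$$\mathcal A^u\Psi:=\mathcal L_X^u\Psi+b\,\partial_r\Psi+n\cdot\sigma_X^\top D\partial_r\Psi+\tfrac12|n|^2\partial_r^2\Psi,\qquad n=N(s,x,r,u).$$

### 6.1 Verification and continuity

**Lemma 6.1.** *We have $\Delta(\cdot,\cdot,0)=0$. Let $\Psi$ be bounded and continuous on $[t,T']\times\mathbb R^d\times[0,r_1]$, with $T'\le T$, and of class $C^{1,2}$ where $r>0$. Assume that*

- *$\mathcal A^u\Psi+G\le0$ for all $u\in U$, $s<T'$ and $0<r<r_1$;*
- *$\Psi\ge\Delta$ where $r\in\{0,r_1\}$ or $s=T'$.*

*Then $\Psi\ge\Delta$.*

**Proof.** Let $F(r):=\sqrt{r+\iota}$. If $r$ and $\iota>0$ are small, (2.2) gives

$$\mathcal A^uF=\frac b{2F}-\frac{|n|^2}{8F^3}\le CF+\frac{C|n|}F-\frac{|n|^2}{16F^3}\le C'F.$$

Start from $R_t=0$ with an admissible control, and stop $R$ at a small fixed level. Then $\mathbb E[F(R_s)]\le e^{C'T}\sqrt\iota$. Letting $\iota\to0$ gives $R\equiv0$. Hence $N=0$, $\nu=\hat u$, and the gain is zero.

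For the second claim, let $\tau$ be the exit time of $R$ from $(0,r_1)$, capped at $T'$. Stopping first at the levels $1/k$, Itô's formula and bounded convergence show that $\mathcal V(\cdot,X)+\Psi(\cdot,X,R)$ is a supermartingale up to $\tau$. We conclude by (2.1). $\square$

The next lemma uses a standard switching argument, which also appears in [5, Proposition 3.1].

**Lemma 6.2.** *Let $\varpi\ge0$ be concave and non-decreasing, with $\Delta(s,\cdot,r)\le\varpi(r)$ for all $s\ge t$ and $r\ge0$. Let $\nu$ be admissible from $(t,x,r)$. From $(t,x',r')$, with $r'\ge0$, use $\nu$ until the slack vanishes and $\hat u$ afterwards. This control is admissible. Its gain is at least that of $\nu$ from $(t,x,r)$ minus $\varpi(Ca)+Ca$, where $a:=|x-x'|+|r-r'|$.*

**Proof.** Let $Z=(X,Y)$ and $Z'=(X',Y')$ be the two states, and let $\tau$ be the switching time, capped at $T$. The Lipschitz assumption gives $\mathbb E|Z_\tau-Z'_\tau|\le Ca$.

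On $\{\tau=T\}$, the rewards differ by at most $C|Z_\tau-Z'_\tau|$. On $\{\tau<T\}$, we have $\mathbb E[f(Z'_T)|\mathcal F_\tau]=\mathcal V(\tau,X'_\tau)$ and $R_\tau\le C|Z_\tau-Z_\tau'|$. The claim follows from (2.1) and Jensen's inequality. $\square$

### 6.2 The upper bound

Let $S_{T'}$ denote (3.1) with horizon $T'\le T$.

**Proposition 6.1.** *Assume that $\Delta(T',\cdot,r)\le Kr$ for all $r\ge0$. Then, for $\varepsilon$ small enough depending on $K$, all $t\le T'$ and all $x$,*

$$\Delta(t,x,\varepsilon)\le\varepsilon\exp\big(S_{T'}(t,x,L_\varepsilon)+C\sqrt{L_\varepsilon}\big).$$

**Proof.** Fix $L=L_\varepsilon$ large.

**1.** Extend $\lambda$ and $\hat\sigma$ to slightly negative times as bounded $C^1$ maps with bounded derivatives, keeping $\hat\sigma^{-1}$ bounded. Set $\Sigma^0(s,x,\ell):=S_{T'}(s,x,\sqrt{2\ell})$. This function is non-increasing in $s$ and non-decreasing in $\ell$. By Lemma A.1, it is Lipschitz in $x$ and $\frac12$-Hölder in $\ell$, uniformly.

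Let $\vartheta$ be a smooth probability density with compact support in $(0,1)\times\{|a_2|<1\}\times(0,1)$. Set

$$\Sigma(s,x,\ell):=\int\Sigma^0\big(s-L^{-2}a_1,\ x+L^{-1/2}a_2,\ \ell+L^{3/2}a_3\big)\,\vartheta(a)\,da.$$

Then $\Sigma\ge0$, $\Sigma_s\le0$ and

$$|D\Sigma|\le C,\quad|D^2\Sigma|\le CL^{1/2},\quad|D\Sigma_\ell|\le CL^{-3/2},\quad0\le\Sigma_\ell\le CL^{-3/4},\quad|\Sigma_{\ell\ell}|\le CL^{-9/4}.\tag{6.1}$$

Fix $\beta\in\mathbb R^d$ and $s<T'$. Let $(s',x',\ell')$ be one of the shifted points in the integral. Using the constant control $\beta$ for a short time $\iota$, and the Lipschitz continuity of $\Sigma^0$ in $x$, we get

$$\Sigma^0(s',x',\ell')\ge\iota\,\lambda(s,x)\cdot\beta+\Sigma^0\big(s'+\iota,\ x'+\iota\hat\sigma(s,x)\beta,\ \ell'-\tfrac\iota2|\beta|^2\big)-CL^{-1/2}|\beta|\iota-O(\iota^2).$$

We integrate against $\vartheta$, divide by $\iota$ and let $\iota\to0$. This gives

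$$\Sigma_s+\beta\cdot(\lambda+\hat\sigma^\top D\Sigma)-\tfrac12|\beta|^2\Sigma_\ell\le CL^{-1/2}|\beta|.\tag{6.2}$$

**2.** For $0<r\le r_1:=L^{-2}$, set $\ell:=\log(1/r)$ and

$$\Psi:=re^{\Phi},\qquad\Phi(s,x,\ell):=\Sigma(s,x,\ell)+L^{-3/2}\ell+M\sqrt L\,(T'-s)+3\log L.$$

The function $\Psi$ is bounded and tends to $0$ uniformly as $r\to0$. Since $\Psi\ge L^3r$, it dominates $\Delta$ where $r=r_1$ or $s=T'$, for $L$ large.

With $\beta:=n/r$, a direct computation gives

$$\frac{\mathcal A^u\Psi}\Psi=\mathcal L_X^u\Phi+\tfrac12|\sigma_X^\top D\Phi|^2+(1-\Phi_\ell)\Big(\frac br+\beta\cdot\sigma_X^\top D\Phi-\tfrac12|\beta|^2\Phi_\ell\Big)-\beta\cdot\sigma_X^\top D\Phi_\ell+\tfrac12|\beta|^2\Phi_{\ell\ell}.$$

By (2.2), $b/r=\lambda\cdot\beta+O(1+r|\beta|^2)$ and $|G|/\Psi\le CL^{-3}(1+|\beta|+r|\beta|^2)$. Also, $(\mu_X,\sigma_X)$ differs from $(\hat\mu,\hat\sigma)$ by $O(r+r|\beta|)$. With (6.1), this shows that $(\mathcal A^u\Psi+G)/\Psi$ is at most

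$$\Sigma_s+(1-\Phi_\ell)\Big(\beta\cdot(\lambda+\hat\sigma^\top D\Sigma)-\tfrac12|\beta|^2\Phi_\ell\Big)+(C-M)\sqrt L+CL^{-3/2}|\beta|+CL^{-2}|\beta|^2.$$

We have $0\le\Phi_\ell\le\frac12$, and therefore $\Sigma_s\le(1-\Phi_\ell)\Sigma_s$. Using (6.2), the last display is at most

$$(C-M)\sqrt L+CL^{-1/2}|\beta|-\tfrac18L^{-3/2}|\beta|^2\le(C'-M)\sqrt L.$$

For $M=C'$, Lemma 6.1 gives $\Delta\le\Psi$. At $r=\varepsilon$ we have $\ell=L^2/2$, and Lemma A.1 gives $\Phi(t,x,\ell)\le S_{T'}(t,x,L)+C\sqrt L$. $\square$

### 6.3 Tracking a path

In this subsection $L$ is a free large parameter, and $\eta:=L^{-1/2}\log L$.

**Lemma 6.3.** *There is $C_0$ such that the following holds for all large $L$. Let $(\xi,\beta^0)$ be a path on $[s_0,s_1]$ with $|\beta^0|\le L^2$ and $\|\beta^0\|_2\le L$. Let $r>0$ satisfy*

$$\bar r:=r\exp\big(\tfrac12\|\beta^0\|_2^2+C_0\eta L^2\big)\le L^{-5}.\tag{6.3}$$

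*Then, starting from $(s_0,\xi_{s_0},r)$, there are a bounded control and a stopping time $\tau\le s_1$ such that:*

*(i) $0<R\le\bar r$ on $[s_0,s_1]$, and the control is passive after $\tau$.*

*(ii) Before $\tau$, we have $|X-\xi|\le\eta$, and $\beta:=N/R$ satisfies $|\beta-\beta^0|\le C\eta(|\beta^0|+L)$.*

*(iii) $R=rA\mathcal E$, where $\mathcal E$ is the density process of a probability measure $\tilde{\mathbb P}$, and*

$$A_s=\exp\int_{s_0}^s\big(\lambda\cdot\beta+\rho+O(1/L)\big)ds',\qquad G/R=c\cdot\beta+O(1).$$

*(iv) $\tilde{\mathbb P}[\tau<s_1]\le1/L$.*

**Proof.** Let $e:=X-\xi$. Let $\tau$ be the first time at which $|e|=\eta$ or $R=\bar r\exp(-L)$, capped at $s_1$. We use the feedback

$$\nu_s=\upsilon(s,X_s,R_s,R_s\beta_s),\qquad\beta_s:=\hat\sigma(s,X_s)^{-1}\big(\dot\xi_s-Le_s\big)\mathbf 1_{\{s<\tau\}}.$$

Before $\tau$, it is Lipschitz in the state, $|\beta|\le CL^2$, and $R|\beta|\le r_*$. So the state is well defined, and (ii) holds.

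Since $R(1+|\beta|^2)\le C/L$, (2.2) gives $R>0$ and (iii), with $\mathcal E$ the stochastic exponential of $\int\beta\cdot dW$. After $\tau$, the slack grows by a factor at most $\exp(CT)\le\exp(L)$. This proves (i).

Let $\tilde W:=W-\int\beta\,ds$. By (ii), $\|\beta\|_2\le\|\beta^0\|_2+C\eta L$. Therefore

$$\log\frac{R_\tau}r=\int_{s_0}^\tau\Big(\frac bR+\frac{|\beta|^2}2\Big)ds+\int_{s_0}^\tau\beta\cdot d\tilde W\le\tfrac12\|\beta^0\|_2^2+C\eta L^2+\int_{s_0}^\tau\beta\cdot d\tilde W.$$

For $C_0$ large, the event $R_\tau=\bar r\exp(-L)$ forces the last integral to exceed $\eta L^2$. Its variance is at most $CL^2$, so this has $\tilde{\mathbb P}$-probability at most $C/(L\log^2L)$.

Before $\tau$, $(\sigma_X-\hat\sigma)\beta$ is bounded, so that $de=(-Le+O(1))ds+\sigma_Xd\tilde W$. For a small constant $\kappa>0$, the drift of $F:=\exp(\kappa L|e|^2)$ is at most $\kappa LF(C-L|e|^2)\le C'L$. Hence

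$$\tilde{\mathbb P}[|e_\tau|=\eta]\le(1+C'LT)\exp(-\kappa\log^2L).$$

The two bounds give (iv). $\square$

The construction is a feedback. It therefore applies conditionally on $\mathcal F_{s_0}$ when the initial state is random and the path is a Borel function of $X_{s_0}$.

**Remark 6.1 (Quick crossing).** Let $\zeta:[0,1]\to\mathbb R^d$ be a piecewise $C^1$ curve, and run through it during $[s-1/L,s]$. Then $|\beta^0|\le C_\zeta L$, where $C_\zeta$ depends only on the Lipschitz constant of $\zeta$. Lemma 6.3 thus applies for $L$ large and $r$ small depending on $L$. Moreover $\int|\beta|\,ds'$, $A$ and $1/A$ are bounded independently of $L$.

**Proof of Theorem 3.1.** The first two bounds follow from the passive control and from Proposition 6.1 with $T'=T$.

For the last one, let $L=L_\varepsilon$ and $C_1:=2C_0+2$. Take a path $(\xi,\beta)$ which is within $1$ of optimal in (3.1), and apply Lemma A.1(i) with $v:=\min\{(1-2C_1\eta)|\beta|,L^2/2\}$. Since $\||\beta|-v\|_1\le C\eta L+2$, we obtain a path $(\xi^0,\beta^0)$ from $(t,x)$ with

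$$|\beta^0|\le L^2,\qquad\|\beta^0\|_2\le(1-C_1\eta)L,\qquad\int_t^T\lambda(s,\xi^0_s)\cdot\beta^0_s\,ds\ge S(t,x,L)-C\eta L.$$

For $r=\varepsilon$ we have $\bar r\le\exp(-\eta L^2)$, so Lemma 6.3 applies. By (ii) and (iii), $\log A_T\ge S(t,x,L)-C\eta L$ on $\{\tau=T\}$.

When $X$ is uncontrolled, $G=0$. The gain is then $\mathbb E[h(X_T,R_T)]\ge\frac12(\inf p)\,\varepsilon\,\tilde{\mathbb E}[A_T]$, and (iv) concludes. $\square$

### 6.4 Propagation of large slopes

From now on the data are periodic, and distances in $x$ are taken on the torus.

**Lemma 6.4.** *Let $s_0<\theta$ and $M>0$. There are $\bar s\in(s_0,T)$ and $r_1>0$ such that, from every state $(\bar s,x,r)$ with $0<r\le r_1$, some admissible control has gain at least $Mr$. The same holds conditionally for a random state at time $\bar s$.*

**Proof.** We construct the control backwards in time.

**1.** *A ball of large gain.* Fix $s_2\in(s_0,\theta)$. For $\gamma\in(0,\frac12]$, set

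$$K_\gamma:=\sup\big\{\Delta(s,x,r)/r^{1-\gamma}\ :\ s\ge s_2,\ x\in\mathbb R^d,\ r>0\big\}.$$

This is finite, by Theorem 3.1 and because $\Delta\le C$. By (3.4), $K_\gamma\to\infty$ as $\gamma\to0$. Below, $\gamma$ is small, and the constants $C,\kappa,k,\pi_0$ do not depend on it.

Choose $(s',x',r')$ with $s'\ge s_2$, and a control from this point with gain at least $\frac12K_\gamma r'^{\,1-\gamma}$. Since gains are bounded from above, $r'\le C/K_\gamma$ is small.

Apply Lemma 6.2 with $\varpi(r)=K_\gamma r^{1-\gamma}$. For a small constant $\kappa$, it provides, from every point of

$$\mathcal B:=\{(x,r)\ :\ |x-x'|+|r-r'|\le\kappa r'\}$$

at time $s'$, a control with gain at least

$$K_\gamma r'^{\,1-\gamma}\big(\tfrac12-\sqrt{C\kappa}\big)-C\kappa r'\ge\tfrac14K_\gamma r'.$$

Outside $\mathcal B$ we use the passive control.

**2.** *Reaching $\mathcal B$ from a small slack.* Let $k$ be a large constant and $s'':=s'-(k+1)r'^2$. Start at time $s''$ from $(x,r)$, with $|x-x'|\le r'$ and $0<r<r'$. Fix $n$ with $|n|=r_*$. Use the control $\upsilon(s,X,R,n)$ until the exit time $\tau$ of $R$ from $(0,r')$, capped at $s''+kr'^2$.

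Before $\tau$, the coefficients $b,G,\mu_X,\sigma_X$ are bounded. The drift of $R(r'-R)$ is thus at most $-r_*^2/2$, which gives $\mathbb E[\tau-s'']\le Crr'$. Consequently,

$$\frac r2\le\mathbb E[R_\tau]\le2r,\qquad\mathbb P[\tau=s''+kr'^2]\le\frac{Cr}{kr'},\qquad\mathbb P[|X_\tau-x|>kr']\le\frac{Cr}{k^2r'}.$$

We also have $\mathbb E[R_\tau]\le r'\big(\mathbb P[R_\tau=r']+\mathbb P[\tau=s''+kr'^2]\big)$. For $k$ large, the event

$$\{R_\tau=r',\ |X_\tau-x'|\le(k+1)r'\}$$

therefore has probability at least $r/(4r')$.

Use the passive control on $[\tau,s']$, an interval of length between $r'^2$ and $(k+1)r'^2$. Then $R_{s'}=R_\tau(1+O(r'^2))$, and

$$X_{s'}-X_\tau=\hat\sigma(\tau,X_\tau)(W_{s'}-W_\tau)+O(r'^2)\quad\text{in conditional }L^2.$$

By ellipticity, on the above event the state ends in $\mathcal B$ with conditional probability at least some $\pi_0>0$.

The expected running loss before $\tau$ is at most $Crr'$, and the expected loss in the passive phases is at most $Cr$. With Step 1, the gain from $(s'',x,r)$ is at least $(\pi_0K_\gamma/16-C)r$.

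**3.** *Reaching $x'$.* Let $\bar s:=s''-1/L$. From any $x$, apply Remark 6.1 to a shortest segment from $x$ to $x'$. Take $L$ so large that $\eta\le r'$ and $L^{-5}<r'$, and then $r_1$ so small that (6.3) holds for $r\le r_1$.

If the tracking is not interrupted, continue as in Step 2. Otherwise stay passive. By Lemma 6.3(iii)–(iv), the gain is at least $(K_\gamma/C-C)r$. For $\gamma$ small and $L$ large, this exceeds $Mr$, and $\bar s>s_0$.

The construction uses only feedbacks and one fixed control depending on the increments of $W$ after $s'$. It therefore applies to random initial states. $\square$

### 6.5 Proof of Theorem 3.2

**1.** *Upper bounds.* Assertion 1 follows from Lemma 6.2 with a linear $\varpi$.

Let $t<\theta$ and $\Lambda:=\Lambda(t,\theta)$. Take $T'\in(\theta,T]$, or $T'=T$ if $\theta=T$. Let $\chi$ be given by Lemma A.2(i) for $(\lambda,0)$ and $\delta>0$. Along any path,

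$$\lambda\cdot\beta=(\lambda+\hat\sigma^\top D\chi)\cdot\beta+\partial_s\chi-\frac d{ds}\chi(s,\xi_s).$$

Hence $S_{T'}(s,x,L)\le L(\Lambda(t,T')^2+\delta T)^{1/2}+C_\delta$ for $s\in[t,T']$.

We use Proposition 6.1 on $[t,T']$ and (3.4) on $[T',T]$, with $T'$ close to $\theta$. For every $\delta>0$ and all small $r$, this gives

$$\Delta(s,x,r)\le r\exp\big((\Lambda+\delta)L_r\big)\qquad\text{for all }s\ge t\text{ and all }x.$$

The right-hand side is increasing for small $r$, the map $r\mapsto L_r$ is decreasing, and $\Delta\le C$. For small $\varepsilon$, Lemma 6.2 therefore applies with $\varpi(r)=(r+\varepsilon)\exp((\Lambda+\delta)L_\varepsilon)$. This gives the upper bound on the modulus of continuity. Since the modulus is at least $\Delta(t,x,\varepsilon)$, only the lower bounds on $\Delta$ remain.

**2.** *Infinite slope.* Apply Lemma 6.4 with $s_0=t$, and use the passive control until $\bar s$. For small $\varepsilon$, the gain is at least $(Me^{-CT}-C)\varepsilon$. As $M$ is arbitrary, $\Delta/\varepsilon\to\infty$. This also proves (3.5) when $\Lambda=0$.

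**3.** *The rate when $\Lambda>0$.* Fix $\delta\in(0,1)$ with $3\delta T<\Lambda^2$, and let $L=L_\varepsilon$. In this step, constants may depend on $\delta$.

Take the partition and the loops of Lemma A.2(ii) for $(\lambda,0)$. Choose a finite union $\mathcal I$ of disjoint compact intervals in $\{s\in[t,\theta):m(s)^2>2\delta\}$, each lying within one cell of the partition, such that $\int_{\mathcal I}(m^2-\delta)\ge\Lambda^2-3\delta T$. On $\mathcal I$,

$$2\langle\lambda\cdot\beta\rangle_s\ge\langle|\beta|^2\rangle_s+m(s)^2-\delta\ge\delta.$$

Set $E:=\int_{\mathcal I}\langle|\beta|^2\rangle_sds>0$ and $k:=(1-\delta)/\sqrt E$. The arithmetic-geometric mean inequality gives

$$k\int_{\mathcal I}\langle\lambda\cdot\beta\rangle_sds\ge(1-\delta)\sqrt{\Lambda^2-3\delta T}=:\Lambda_\delta.$$

We use the passive control outside $\mathcal I$. On each component $[s_0,s_1]$ of $\mathcal I$, we track the fast path of (A.2) with speed $k$, started from $X_{s_0}$. These paths have total energy $(1-\delta)^2L^2+O(L)$. By induction over the components, (6.3) holds on each of them, and $R\le\exp(-\delta L^2/4)$ throughout.

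On a component, (A.2) and Lemma 6.3(ii)–(iii) give, for $s\le\tau$ and $L$ large,

$$\log\frac{A_\tau}{A_s}\ge kL\int_s^\tau\langle\lambda\cdot\beta\rangle_{s'}ds'-C\eta L(\tau-s)-C\ge\tfrac14k\delta L(\tau-s)-C.\tag{6.4}$$

We have $|\beta|\le CL$ before $\tau$, and the control is passive after $\tau$. Thus (6.4) implies the pathwise bound

$$1+\int_{s_0}^{s_1}A_s(1+|\beta_s|)\,ds\le CA_{s_1}.$$

It follows that $\mathbb E[R_{s_0}+\int_{s_0}^{s_1}|G|ds]\le C\,\mathbb E[R_{s_1}]$. The same holds on the passive intervals.

We combine these finitely many estimates, and use the first inequality in (6.4) together with Lemma 6.3(iv). Uniformly in $\bar s\in[\max\mathcal I,T]$, we get

$$\mathbb E\int_t^{\bar s}|G|\,ds\le C_2\,\mathbb E[R_{\bar s}],\qquad\mathbb E[R_{\bar s}]\ge\varepsilon\exp\big(\Lambda_\delta L-o(L)\big).$$

Now apply Lemma 6.4 with $s_0=\max\mathcal I$ and $M=C_2+1$. The resulting $\bar s$ and $r_1$ do not depend on $\varepsilon$, and $R_{\bar s}\le r_1$ for small $\varepsilon$. Continuing with the control of that lemma gives $\Delta(t,x,\varepsilon)\ge\mathbb E[R_{\bar s}]$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (3.5).

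**4.** *Assertion 3.* Fix $s\in(0,T]$. Set $p_s:=p$ if $s=T$, and let $p_s$ be a large negative constant otherwise. In both cases, the passive control from $(s,x,r)$ has gain at least $p_s(x)r-Cr^2$ for small $r$.

Freeze the coefficients at time $s$. For a piecewise $C^1$ curve $\zeta$ on $[0,1]$, set $\beta:=\hat\sigma^{-1}\dot\zeta$, $B_a:=\exp\int_0^a\lambda\cdot\beta$, and

$$\mathsf T_\zeta(q):=\int_0^1B_a\,c\cdot\beta_a\,da+B_1q.$$

The maps $\mathsf T_\zeta$ are affine and increasing, and do not depend on the parametrization. Concatenation of curves corresponds to composition, and reversal to inversion. Define

$$P(x):=\sup\big\{\mathsf T_\zeta\big(p_s(\zeta(1))\big)\ :\ \zeta(0)=x\big\}\ge p_s(x).$$

Suppose that $P$ is finite everywhere. Concatenation gives $P(\zeta(0))\ge\mathsf T_\zeta(P(\zeta(1)))$ for every $\zeta$, and reversal turns this into an equality. Applied to segments, the equality shows that $P$ is smooth and solves (3.3). So $P$ is a multiplier with $P\ge p_s$.

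Under the hypothesis of assertion 3, we thus have $P(x)=\infty$ for some $x$. Given $M$, choose $\zeta$ from $x$ with $\mathsf T_\zeta(p_s(\zeta(1)))>M$. Cross it as in Remark 6.1, then stay passive. For small $r$,

$$\frac{\Delta(s-1/L,x,r)}r\ge\tilde{\mathbb E}\Big[\int_{s-1/L}^sA\,(c\cdot\beta-C)\,ds'+A_s\big(p_s(X_s)-CL^{-5}\big)\Big].$$

The bracket is bounded uniformly in $L$. On $\{\tau=s\}$ it converges uniformly to $\mathsf T_\zeta(p_s(\zeta(1)))$ as $L\to\infty$. The left-hand side therefore exceeds $M$ for all large $L$ and suitable $r$. Hence $\theta\ge s$. $\square$

### 6.6 Proof of Theorem 3.3

**1.** *Change of numéraire.* The process $\bar R:=e^{-\phi(\cdot,X)}R$ has volatility and drift

$$\bar N=e^{-\phi}\big(N-r\sigma_X^\top D\phi\big),\qquad\bar b=e^{-\phi}\big(b-N\cdot\sigma_X^\top D\phi\big)+r\mathcal L_X^ue^{-\phi}.$$

For small $r$, the quantities $|N|+r$ and $|\bar N|+e^{-\phi}r$ are comparable. Hence (2.2) holds for $\bar R$, with $(\lambda,\rho,c,p)$ replaced by $(0,\bar\rho,\bar c,e^{\phi(T,\cdot)}p)$. The inverse function theorem applies to $\bar N$ as it did to $N$.

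The proofs of Lemmas 6.1 and 6.3 thus hold for $\bar R$. Its initial value is $e^{-\phi(t,x)}\varepsilon$, which accounts for the prefactor in (3.7). In Steps 2 and 3 we drop the bars and take $\lambda=\phi=0$.

Since $\mathcal H_s[\bar c,2q\bar\rho]\ge\mathcal H_s[\bar c,0]-C|q|$, comparison for (3.6) gives

$$Q(s)\ge\int_s^Te^{-C(s'-s)}\mathcal H_{s'}[\bar c,0]\,ds'\ge0.\tag{6.5}$$

**2.** *Upper bound.* We now have $|b|\le C(r+|n|^2)$. For $C_1$ large and $r\le1/(2C_1)$, the function $\Theta:=e^{C_1(T-s)}(r-C_1r^2)$ therefore satisfies

$$\Theta\ge r/2,\qquad\mathcal A^u\Theta\le-(r+|n|^2).\tag{6.6}$$

For a smooth periodic $\chi(s,x)$, (2.2) gives

$$\mathcal A^u(r\chi)+G\le n\cdot(c+\hat\sigma^\top D\chi)+C_\chi(r+|n|^2).\tag{6.7}$$

Fix $\delta>0$. Let $Q_\delta$ solve $Q_\delta'+\mathcal H_s[c,2Q_\delta\rho]=-2\delta$ with $Q_\delta(T)=\delta$. Then $Q_\delta>0$, and $Q_\delta\to Q$ as $\delta\to0$. Set $K:=\sqrt{Q_\delta}$. Lemma A.2(i) provides $\chi$ such that

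$$K'+\rho K+\frac{|c+\hat\sigma^\top D\chi|^2}{2K}\le-\frac\delta{2K}.\tag{6.8}$$

Write $z:=L_r$. We have $\partial_r(rz)=z-1/z$ and $\partial_r^2(rz)\le-1/(rz)$. Using (6.7) and then maximizing over $n$, we obtain, for small $r$ and with $C$ depending on $\delta$,

$$\begin{aligned}\mathcal A^u(Krz+r\chi)+G&\le rz(K'+\rho K)+n\cdot(c+\hat\sigma^\top D\chi)-\frac{K-Crz^2}{2rz}|n|^2+Cr\\&\le rz\Big(K'+\rho K+\frac{|c+\hat\sigma^\top D\chi|^2}{2(K-Crz^2)}+\frac Cz\Big).\end{aligned}$$

By (6.8), this is negative for $r\le r_1$, if $r_1$ is small. For $M$ large, $\Psi:=Krz+r\chi+M\Theta$ then satisfies all the conditions of Lemma 6.1. Hence $\limsup\Delta/(\varepsilon L_\varepsilon)\le\sqrt{Q_\delta(t)}$, and we let $\delta\to0$.

**3.** *Lower bound.* If $Q(t)=0$, the passive control suffices. Otherwise, take the loops of Lemma A.2(ii) for $(c,2Q\rho)$ and a small $\delta$. Set

$$B_s:=\exp\int_t^s\langle\rho\rangle_{s'}ds',\qquad E:=\int_t^TB_s^2\langle|\beta|^2\rangle_s\,ds.$$

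By (3.6) and the choice of the loops,

$$(B^2Q)'\ge B^2\big(\langle|\beta|^2\rangle-2\langle c\cdot\beta\rangle-\delta\big).$$

Integrating gives $2\int_t^TB^2\langle c\cdot\beta\rangle\ge E+Q(t)-C\delta$, with $C$ independent of $\delta$. In particular $E>0$ for small $\delta$.

Choose the speed $k_s:=(1-\delta)B_s/\sqrt E$ and let $L=L_\varepsilon$. Concatenate the fast paths of (A.2), starting from $x$. The resulting path has $|\beta^0|=O(L)$ and $\|\beta^0\|_2^2=(1-\delta)^2L^2+O(L)$. It also satisfies $\exp\int_t^s\rho(\cdot,\xi)=B_s+O(1/L)$ and

$$\int_t^TB\,c(\cdot,\xi)\cdot\beta^0\,ds=L\int_t^TkB\langle c\cdot\beta\rangle\,ds+O(1)\ge(1-\delta)L\sqrt{Q(t)-C\delta}-O(1).\tag{6.9}$$

Lemma 6.3 applies with $r=\varepsilon$. Since $\lambda=0$, the process $A$ is bounded, and the gain equals

$$\varepsilon\,\tilde{\mathbb E}\int_t^TA\,c(\cdot,X)\cdot\beta\,ds+O(\varepsilon).$$

The integral is always $O(L)$. On $\{\tau=T\}$ it differs from the left-hand side of (6.9) by $O(\eta L)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (3.7).

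**4.** *The equivalences.* By (3.7), (c) implies (a).

If (a) holds, then (6.5) gives $\mathcal H_s[\bar c,0]=0$ on $[t,T]$. By Lemma A.2(iii), $\bar c+\hat\sigma^\top D\chi=0$ for a smooth periodic $\chi$. This equation is equivalent to (3.3) for $P=e^{-\phi}\chi$, so (b) holds.

If (b) holds, the same substitution gives $\mathcal H_s[\bar c,0]=0$ on $[t,T]$, so such a $\chi$ exists. Work with the slack $\bar R$. By (6.6) and (6.7), Lemma 6.1 applies to $\Psi=r\chi+M\Theta$ for $M$ large. Since $\Delta\le C$, we get $\Delta(s,x,r)\le Cr$ for all $s\ge t$ and $r\ge0$. Lemma 6.2 then gives (c). $\square$

## Appendix: The deterministic problems

For a path on $[t,T]$, write $I(\beta):=\int_t^T\lambda(s,\xi_s)\cdot\beta_s\,ds$. The next lemma holds with the same constants for any horizon $T'\le T$.

**Lemma A.1.** *(i) Let $(\xi,\beta)$ be a path, let $v\ge0$ belong to $L^2$, and let $\iota>0$. There is a path $(\xi',\beta')$ with the same starting point such that*

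$$|\beta'|\le v+\iota,\qquad I(\beta')\ge I(\beta)-C\||\beta|-v\|_1-\iota.$$

*(ii) We have $|S(t,x,L)-S(t,x',L')|\le C(|x-x'|+|L-L'|)$. For $t'\le t$, we have $0\le S(t',x,L)-S(t,x,L)\le CL\sqrt{t-t'}$.*

**Proof.** (i) By Gronwall's lemma, $I$ is continuous for the $L^1$ norm, so we may assume that $\beta$ is continuous. Extend $\xi$ to a $C^1$ curve on $[t,\infty)$. For $s\in[t,T]$ and $a\ge t$, set

$$\mathfrak g(s,a):=\iota+|\hat\sigma(s,\xi_a)^{-1}\dot\xi_a|,\qquad\mathfrak k(s,a):=\lambda(s,\xi_a)\cdot\hat\sigma(s,\xi_a)^{-1}\dot\xi_a.$$

These maps and their $s$-derivatives are continuous, and $|\mathfrak k|+|\partial_s\mathfrak k|+|\partial_s\mathfrak g|\le C\mathfrak g$.

By Carathéodory's theorem, the equation $\dot\alpha=(v+\iota)/\mathfrak g(s,\alpha)$, $\alpha(t)=t$, has a solution on $[t,T]$. The path $\xi':=\xi\circ\alpha$ satisfies $|\beta'|\le v+\iota$. Set

$$q(s):=\int_{\alpha(s)}^s\mathfrak g(s,a)\,da,\qquad j(s):=\int_{\alpha(s)}^s\mathfrak k(s,a)\,da.$$

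Then $\dot q=|\beta|-v+O(|q|)$, so $|q|\le C\||\beta|-v\|_1$. Moreover $|j|\le C|q|$ and

$$\frac{dj}{ds}=\lambda(s,\xi_s)\cdot\beta_s-\lambda(s,\xi'_s)\cdot\beta'_s+O(|q|).$$

Integrating proves (i).

(ii) For $L'<L$, apply (i) with $v=(L''/L)|\beta|$ and $\iota$ small, and let $L''\uparrow L'$. The case $L'=0$ follows from $S\le CL$.

For the dependence on $x$, join $x'$ to $\xi_{t+\iota}$ by a segment during $[t,t+\iota]$, and then follow $\xi$. The control $\beta''$ of this path satisfies

$$\|\beta''-\beta\|_1+|I(\beta'')-I(\beta)|\le C|x-x'|+o(1)\quad\text{as }\iota\to0.$$

We apply (i) to $\beta''$ with $v=|\beta|$, and use the continuity in $L$.

Finally, a path may wait on $[t',t]$. During that time, both its displacement and its contribution to $I$ are at most $CL\sqrt{t-t'}$. $\square$

We now assume periodicity. A *loop* is a smooth curve $\zeta:\mathbb R\to\mathbb R^d$ whose projection on the torus is periodic. Along a loop, we freeze the coefficients at time $s$, set $\beta:=\hat\sigma(s,\zeta)^{-1}\dot\zeta$, and write $\langle\cdot\rangle_s$ for the average over one period.

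We use the following theorem of Contreras, Iturriaga, Paternain and Paternain [7, Theorem A]. Let $\mathsf L$ be a smooth Lagrangian on a closed manifold, superlinear and with positive definite Hessian in the velocity, and let $H$ be its Hamiltonian. Then $\inf_\chi\max_xH(x,D\chi)$, taken over smooth $\chi$, is the least $k$ such that $\mathsf L+k$ has non-negative action on every closed curve.

For $\mathsf L=\frac12|\beta|^2-\mathsf a\cdot\beta-\frac12\mathsf v$ on the torus, and by density of smooth loops, this reads

$$\mathcal H_s[\mathsf a,\mathsf v]=\sup_{\text{loops}}\big\langle2\,\mathsf a\cdot\beta-|\beta|^2+\mathsf v\big\rangle_s.\tag{A.1}$$

**Lemma A.2.** *Let $\mathsf a$ be smooth, and let $\mathsf v$ be continuous and smooth in $x$, both periodic on $[t,T]\times\mathbb R^d$. Then $s\mapsto\mathcal H_s[\mathsf a,\mathsf v]$ is continuous. Moreover, for every $\delta>0$:*

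*(i) There is a smooth periodic $\chi(s,x)$ with $|\mathsf a+\hat\sigma^\top D\chi|^2+\mathsf v\le\mathcal H_s[\mathsf a,\mathsf v]+\delta$ everywhere.*

*(ii) There is a finite partition of $[t,T]$ into intervals, with one loop for each, which is $\delta$-optimal in (A.1) at every time of its interval.*

*(iii) If $\mathcal H_s[\mathsf a,0]=0$ on $[t,T]$, then $\mathsf a=\hat\sigma^\top D\chi$ for a smooth periodic $\chi$.*

**Proof.** The map is upper semicontinuous by (3.2) and lower semicontinuous by (A.1). A function or a loop which is nearly optimal at one time thus remains so at nearby times. Compactness gives (ii). A partition of unity in $s$ and convexity give (i).

For (iii), adding a periodic gradient to $\hat\sigma^{-\top}\mathsf a$ does not change its circulation along a loop. By (3.2), all these circulations vanish. The primitive of $\hat\sigma^{-\top}\mathsf a$ which vanishes at $x=0$ is then periodic, and smooth in $(s,x)$. $\square$

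*Fast paths.* Fix a loop $\zeta$, an interval $[s_0,s_1]$, and a positive Lipschitz function $k$ on it. From any starting point, go to the nearest lift of $\zeta(0)$ along a segment in time $1/L$. Then follow $s\mapsto\zeta\big(L\int_{s_0+1/L}^sk\big)$.

The resulting path $(\xi,\beta^0)$ satisfies $|\beta^0|=O(L)$. Each turn takes a time $O(1/L)$, over which Lipschitz functions of time vary by $O(1/L)$. Let $\mathsf a$ and $\mathsf v$ be Lipschitz and periodic. Summing over the turns gives, uniformly in the starting point and in $s_0\le s\le s'\le s_1$,

$$\begin{aligned}\int_s^{s'}\mathsf a(\cdot,\xi)\cdot\beta^0&=L\int_s^{s'}k\langle\mathsf a\cdot\beta\rangle+O(1),\\ \int_s^{s'}|\beta^0|^2&=L^2\int_s^{s'}k^2\langle|\beta|^2\rangle+O(L),\\ \int_s^{s'}\mathsf v(\cdot,\xi)&=\int_s^{s'}\langle\mathsf v\rangle+O(1/L).\end{aligned}\tag{A.2}$$
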